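# Preconditioning Indefinite Systems in Interior Point Methods with a Singular Hessian: Sharp Bounds for Randomly Perturbed Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bergamaschi, Gondzio and Zilli precondition the Newton systems of an interior point method by replacing the Hessian with its diagonal. Their lower bound on the preconditioned spectrum does not depend on the barrier parameter, but it needs a positive definite Hessian, and in the worst case no such bound holds for semidefinite ones. We remove the definiteness assumption for all but a small fraction of cost vectors. Take any convex quadratic program whose quadratic variables are bounded, and perturb their costs by diagonally scaled Gaussian noise of size $\sigma$. With probability at least $1-\delta$, the reciprocal of the smallest eigenvalue is at most $1+9nw/(\beta\sigma\delta)$ on the whole wide neighborhood of the central path. Here $n$ is the number of variables, $\beta$ is the neighborhood parameter, and $w$ is the Gaussian width of the scaled feasible set. The bound is sharp up to an absolute constant. The dependence on $1/\delta$ becomes logarithmic after $O(\log(2/\delta))$ eigenvalues are set aside. Near the central point of a prescribed barrier parameter, a sharp bound of order $1+w/\sigma$ holds in expectation. Extensions cover small dual regularization, bounded infeasible iterates, and convex nonlinear programs with compact feasible sets.

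**Keywords:** interior-point methods, constraint preconditioners, semidefinite Hessian, smoothed analysis

## 1. Introduction

An interior point method for convex quadratic programming spends most of its time on linear systems with the matrix

$$H=\begin{bmatrix}-C&A^T\\A&0\end{bmatrix},\qquad C=Q+\Theta^{-1}. \tag{1}$$

Here $Q\in\mathbb R^{n\times n}$ is positive semidefinite and nonzero, and $A\in\mathbb R^{m\times n}$ has rank $m<n$. The positive diagonal matrix $\Theta$ typically becomes very ill-conditioned as the method converges. Bergamaschi, Gondzio and Zilli [5] precondition (1) with

$$P=\begin{bmatrix}-E&A^T\\A&0\end{bmatrix},\qquad E=D+\Theta^{-1},\qquad D=\operatorname{diag}(Q). \tag{2}$$

Their Theorem 4.1 states that $P^{-1}H$ has at least $2m$ unit eigenvalues and that the others are controlled by the spectrum of $E^{-1}C$. Let $\rho$ and $\Lambda$ be the best constants in

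$$\rho D\preceq Q\preceq\Lambda D. \tag{3}$$

Combined with their Corollary 4.5, the theorem places the spectrum of $P^{-1}H$ in $[\rho,\Lambda]$ for every $\Theta$.

The number $\Lambda$ is at most the largest number of nonzeros in a row of $Q$. In contrast, $\rho=0$ whenever $Q$ is singular on the quadratic variables, meaning those with $Q_{jj}>0$. This happens for underdetermined least squares problems and for covariance matrices of low rank.

Keller, Gould and Wathen [16] identify the non-unit eigenvalues with those of a pencil on the null space of $A$; see also [17]. This gives a bound independent of $\Theta$ when $Q$ is definite on that space. Regularized and inexact constraint preconditioners are analyzed in [9, 19]. Clustering near a solution that satisfies second-order sufficient conditions is studied in [13]. Semidefinite Hessians are treated in [4, 14] by proximal regularization, and a bound uniform in $\Theta$ then depends on the regularization parameter. We know of no earlier a priori bound, independent of the barrier parameter, for the unregularized system with an arbitrary semidefinite Hessian. An example with two variables, given in Section 5, shows that none can hold for every cost vector.

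We show that bad cost vectors are rare, and we determine how rare. The data $A$, $b$ and $Q$ are arbitrary and are left unchanged. Only the costs of the quadratic variables receive Gaussian noise, of size $\sigma$. Let $w$ be the Gaussian width of a fixed compact convex set that confines the scaled quadratic variables, in the sense of Section 2. We prove that, with probability at least $1-\delta$,

$$\operatorname{spec}(P^{-1}H)\subset\left[\max\left\{\rho,\ \Big(1+\frac{9nw}{\beta\sigma\delta}\Big)^{-1}\right\},\ \Lambda\right] \tag{4}$$

simultaneously at all such iterates in the wide neighborhood with parameter $\beta$. The new term contains neither the barrier parameter, nor an eigenvalue of $Q$, nor a condition number of $A$. It is sharp in $n/\beta$, $w$, $\sigma$ and $\delta$ together.

Two further results describe the rest of the spectrum. Very small eigenvalues are few, so the number of conjugate gradient iterations grows only polylogarithmically in $1/\delta$. Near the central point of a prescribed barrier parameter, the factor $n/\beta$ disappears.

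The model is that of smoothed analysis [20], which was applied to condition numbers of linear programs in [10] with a perturbed constraint matrix. Random costs are known to isolate the optimum in discrete problems [3], and to produce quadratic growth almost surely in convex ones [6]. We need quantitative statements about all level sets at once. For these we combine the Alexandrov–Bakelman–Pucci contact argument [7], an inequality of McMullen and Vitale [18, 23], and the measures behind the Steiner formula for convex functions [8]. The use of the ergodic maximal theorem to control constants in high dimension goes back to Stein and Strömberg [21]. The integration by parts in Theorem 4.6 is familiar from the analysis of perturbed online algorithms [1].

Section 2 describes the optimization problems and the perturbation. Section 3 recalls how the spectrum governs conjugate gradients. Section 4 contains the spectral analysis, Section 5 the examples that prove sharpness, and Section 6 the conclusions.

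## 2. Linear algebra in interior point methods

Throughout, $g$ is a standard Gaussian vector in $\mathbb R^n$ and $\varphi$ is its density. Unmarked norms are Euclidean, and $e=(1,\dots,1)^T$. The Gaussian width of a compact set $K$ is

$$w(K)=\mathbb E\max_{v\in K}g^Tv .$$

### 2.1. Quadratic programming

Fix $\bar c\in\mathbb R^n$ and $\sigma>0$, and consider

$$\min\ f(x)=c^Tx+\tfrac12x^TQx\quad\text{s.t.}\quad Ax=b,\ x\ge0,\qquad\text{where } c=\bar c-\sigma D^{1/2}g. \tag{5}$$

The factor $D^{1/2}$ makes the model invariant under rescaling of the variables. We write $\mathcal F$ for the feasible set and $\bar f$ for the objective with cost $\bar c$.

A point $(x,y,s)$ is *strictly feasible* if

$$Ax=b,\qquad A^Ty+s-Qx=c,\qquad x>0,\ s>0.$$

At such a point weak duality gives $f(x)-\inf_{\mathcal F}f\le x^Ts$. The Newton matrix is (1) with $\Theta=XS^{-1}$, where $X=\operatorname{diag}(x)$ and $S=\operatorname{diag}(s)$; see [24].

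Fix a compact convex set $K\subset\mathbb R^n$ that has more than one point and does not depend on $g$, and put $w=w(K)$. We say that $x>0$ is *covered* if

$$D^{1/2}(x+h)\in K\quad\text{whenever } Ah=0 \text{ and }\|X^{-1}h\|\le1 .$$

Since $0\le x+h\le2x$ for these $h$, there are two natural choices.

- If the quadratic variables are bounded on $\mathcal F$, then $K=D^{1/2}\mathcal F$ covers every feasible $x>0$.
- For any problem, $K=\{v\ge0:\|v\|_1\le2r\}$ covers every $x>0$ with $\|D^{1/2}x\|_1\le r$. In this case $w\le2r\sqrt{2\log(n+1)}$.

For $\beta\in(0,1]$, let $\mathcal N$ be the set of strictly feasible points with $x$ covered and

$$x_js_j\ge\beta\,\frac{x^Ts}{n},\qquad j=1,\dots,n.$$

With the first choice of $K$, this is the whole wide neighborhood $\mathcal N_{-\infty}(\beta)$ of [24]. Our bounds are expressed through

$$B=\frac{nw}{\beta\sigma}.$$

### 2.2. Nonlinear programming

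Let $f_0,\dots,f_m$ be convex and twice continuously differentiable on $\mathbb R^n$, and consider

$$\min\ f_0(x)-\sigma g^Tx\quad\text{s.t.}\quad f_i(x)\le0,\quad i=1,\dots,m. \tag{6}$$

We assume that the feasible set $K$ is compact and contains a point at which all constraints are strict. Again $w=w(K)$.

Put $z_i=-f_i(x)$, and let $y>0$ be the multipliers. Let $A$ be the Jacobian of the constraints, $Q=\nabla^2f_0+\sum_iy_i\nabla^2f_i$, and $D=\operatorname{diag}(Q)$. With $Z=\operatorname{diag}(z)$ and $Y=\operatorname{diag}(y)$, the Newton matrix and the preconditioner of [5] are

$$H=\begin{bmatrix}-Q&A^T\\A&ZY^{-1}\end{bmatrix},\qquad P=\begin{bmatrix}-D&A^T\\A&ZY^{-1}\end{bmatrix}. \tag{7}$$

We return to this case in Section 4.2.

## 3. Iterative methods

Let the columns of $V$ form a basis of the null space of $A$. For the matrices (1) and (2), it is proved in [16] that the eigenvalues of $P^{-1}H$ are $1$, taken $2m$ times, together with the eigenvalues $\lambda_1\le\dots\le\lambda_{n-m}$ of

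$$V^TCVu=\lambda\,V^TEVu. \tag{8}$$

Since $\rho\le1\le\Lambda$, inequality (3) gives $\rho E\preceq C\preceq\Lambda E$. Hence all eigenvalues lie in $[\rho,\Lambda]$.

Suppose the conjugate gradient method with preconditioner $P$ starts from a vector that satisfies the second block equation. One solve with $P$ supplies such a vector. The method is then equivalent to conjugate gradients for $V^TCV$ with preconditioner $V^TEV$ [15, 17].

Let $0<\alpha\le1$, and suppose that exactly $q$ of the $\lambda_i$ are smaller than $\alpha$. In exact arithmetic, the $C$-norm of the primal error is reduced by a factor $\eta\in(0,1)$ within

$$q+\left\lceil\frac12\sqrt{\frac\Lambda\alpha}\left(\log\frac2\eta+\sum_{i\le q}\log\frac{\Lambda}{\lambda_i}\right)\right\rceil \tag{9}$$

iterations. This standard estimate [2] follows by multiplying the Chebyshev polynomial for $[\alpha,\Lambda]$ by $\prod_{i\le q}(1-\lambda/\lambda_i)$.

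## 4. Preconditioners

We use the preconditioner (2) without modification. Put $M=V^TCV$, and let $\nu_1\ge\dots\ge\nu_{n-m}\ge0$ be the eigenvalues of $M^{-1}V^TDV$. Since $E\preceq C+D$, the minimax principle applied to (8) gives

$$1/\lambda_i\le1+\nu_i,\qquad i=1,\dots,n-m. \tag{10}$$

It therefore suffices to bound the $\nu_i$ from above. We do this by measuring the level sets of (5).

For a nonempty compact convex set $L\subset\mathbb R^n$, the Wills functional in its Gaussian normalization is

$$W(L)=(2\pi)^{-n/2}\int e^{-\operatorname{dist}(z,L)^2/2}\,dz=\mathbb E\exp\max_{v\in L}\big(g^Tv-\tfrac12\|v\|^2\big).$$

It is invariant under rigid motions and monotone under inclusion. In particular, $W(tL)$ is nondecreasing in $t>0$. For a box with edges $\ell_i$ the integral factorizes and equals $\prod_i(1+\ell_i/\sqrt{2\pi})$.

We use the following two published results.

**McMullen–Vitale inequality** [18, 23]. Every such $L$ satisfies

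$$W(L)\le e^{w(L)}. \tag{11}$$

**Hopf–Dunford–Schwartz inequality** [11, Section VIII.7]. Let $(U_t)$ be a strongly continuous semigroup on $L^1$ of a probability space, contractive in both $L^1$ and $L^\infty$. For every integrable $u\ge0$ and every $\kappa>0$,

$$\mathbb P\Big(\sup_{T>0}\frac1T\int_0^TU_tu\,dt>\kappa\Big)\le\frac{2\,\mathbb Eu}{\kappa}. \tag{12}$$

### 4.1. Spectral analysis

We first rewrite (5) in the variable $v=D^{1/2}x$. Put $\mathcal X=\{x\in\mathcal F:D^{1/2}x\in K\}$. If $\mathcal N$ is empty for every $g$, all statements about $\mathcal N$ are vacuous. Otherwise $\mathcal X$ is nonempty, and weak duality shows that $f$ is bounded below on $\mathcal X$ for some $g$. As $K$ is bounded, $\bar f$ is then bounded below on $\mathcal X$ too.

Let $F$ be the lower semicontinuous hull of

$$v\mapsto\sigma^{-1}\inf\{\bar f(x):x\in\mathcal X,\ D^{1/2}x=v\}.$$

This is a closed proper convex function. Its domain lies in $K$, and it does not depend on $g$. Define the compact convex sets

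$$L_\varepsilon(g)=\Big\{v:\ F(v)-g^Tv\le\min_{v'}\big(F(v')-g^Tv'\big)+\varepsilon\Big\}.$$

The minimum here equals $f^*/\sigma$, where $f^*=\inf_{\mathcal X}f$. Consequently, $D^{1/2}x\in L_\varepsilon(g)$ whenever $x\in\mathcal X$ and $f(x)\le f^*+\sigma\varepsilon$.

The first lemma is deterministic. It is a form of the Dikin ellipsoid argument.

**Lemma 4.1.** *Let $(x,y,s)\in\mathcal N$, $\tau=\min_jx_js_j$ and $\varepsilon=3n\tau/(\beta\sigma)$. Then $L_\varepsilon(g)$ contains an ellipsoid with semi-axes $\sqrt{\tau\nu_i}$, $i=1,\dots,n-m$.*

**Proof:** Let $Ah=0$ and $h^TCh\le\tau$. Since $C\succeq\Theta^{-1}\succeq\tau X^{-2}$, we have $\|X^{-1}h\|\le1$. Hence $x\pm h\in\mathcal X$, and in particular $f(x-h)\ge f^*$. Weak duality gives

$$f(x)-f^*\le x^Ts\le n\tau/\beta. \tag{13}$$

Therefore

$$f(x+h)-f^*\le f(x+h)+f(x-h)-2f^*=2\big(f(x)-f^*\big)+h^TQh\le3n\tau/\beta .$$

So $D^{1/2}(x+h)\in L_\varepsilon(g)$. The vectors $D^{1/2}h$ fill the image of the unit ball under $\sqrt\tau D^{1/2}VM^{-1/2}$, whose singular values are $\sqrt{\tau\nu_i}$. □

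The second lemma shows that, for most $g$, all the level sets are small at once.

**Lemma 4.2.** *Let $a>0$. Outside an event of probability at most $e^{aw}-1$, there is a point $v\in K$ such that*

$$F(v')-g^Tv'\ge F(v)-g^Tv+\frac a2\|v'-v\|^2\quad\text{for all }v'. \tag{14}$$

**Proof:** After a translation of $K$ and of the argument of $F$, we may assume $0\in K$. Let $\Gamma$ be the set of vectors $g$ for which (14) holds with some $v\in K$. This point $v=v(g)$ is unique. The set $\Gamma$ is closed because $K$ is compact and $F$ is lower semicontinuous. Define

$$T(g)=g-a\,v(g),\qquad g\in\Gamma .$$

*The map $T$ is onto $\mathbb R^n$.* Given $z$, let $v$ minimize $F(v)-\frac a2\|v\|^2-z^Tv$ over $K$, and put $g=z+av$. Then

$$F(v')-g^Tv'-\tfrac a2\|v'-v\|^2=F(v')-\tfrac a2\|v'\|^2-z^Tv'-\tfrac a2\|v\|^2$$

is minimized at $v'=v$. This is (14), so $g\in\Gamma$ and $T(g)=z$.

*The map $T$ is 1-Lipschitz.* Take $g_1,g_2\in\Gamma$ with points $v_1,v_2$. Adding the two inequalities (14) gives $(g_1-g_2)^T(v_1-v_2)\ge a\|v_1-v_2\|^2$. Hence

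$$\|T(g_1)-T(g_2)\|^2\le\|g_1-g_2\|^2-a^2\|v_1-v_2\|^2 .$$

Extend $T$ to a 1-Lipschitz map of $\mathbb R^n$ by Kirszbraun's theorem. Its Jacobian determinant has modulus at most one, so the area formula [12] gives

$$1=\int_{\mathbb R^n}\varphi\le\int_\Gamma\varphi(T(g))\,dg .$$

Put $\hat\varphi(g)=\max_{v\in K}\varphi(g-av)$. Then $\hat\varphi\ge\varphi\circ T$ on $\Gamma$. Also $\hat\varphi\ge\varphi$ everywhere, because $0\in K$. Thus

$$W(aK)=\int_\Gamma\hat\varphi+\int_{\mathbb R^n\setminus\Gamma}\hat\varphi\ \ge\ 1+\mathbb P(g\notin\Gamma),$$

and (11) completes the proof. □

We can now prove the main result.

**Theorem 4.3.** *Consider problem (5) with any positive semidefinite $Q\neq0$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, the following holds simultaneously at all points of $\mathcal N$. The matrix $P^{-1}H$ has at least $2m$ unit eigenvalues, and all its eigenvalues are real and satisfy*

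$$\max\Big\{\rho,\ \frac1{1+9B/\delta}\Big\}\le\lambda\le\Lambda .$$

**Proof:** Apply Lemma 4.2 with $a=\log(1+\delta)/w$, and note that $a\ge(\delta\log2)/w$. With probability at least $1-\delta$, every $L_\varepsilon(g)$ lies in a ball of radius $\sqrt{2\varepsilon/a}$. On this event Lemma 4.1 gives, at every point of $\mathcal N$,

$$\nu_1\le\frac{6n}{\beta\sigma a}\le\frac{9B}{\delta}. \tag{15}$$

The assertion follows from (10) and the facts recalled in Section 3. □

Section 5 shows that the factor $1/\delta$ cannot be improved for the smallest eigenvalue. It can be improved for all but a few eigenvalues. To see this we must bound the level sets in several directions at the same time.

**Lemma 4.4.** *Let $k\ge1$. With probability at least $1-2e^{-k}$,*

$$W\big(L_\varepsilon(g)/\sqrt{2w\varepsilon}\big)\le e^{11k}\quad\text{for all }\varepsilon>0 .$$

**Proof:** For $\varepsilon>w$ the left side is at most $e$, by (11) and the inclusion $L_\varepsilon(g)\subset K$. We may therefore assume $\varepsilon\le w$.

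*Step 1: a maximal function.* Let $\psi(g)=\max_v(g^Tv-F(v))$. This is a finite convex function whose subgradients lie in $K$. Let $p(z)$ be the minimizer of $\psi(p)/w+\frac12\|p-z\|^2$. Then

$$z=p(z)+v(z)/w,\qquad v(z)\in\partial\psi(p(z))\subset K. \tag{16}$$

For $t>0$ put $\theta=e^{-t}$ and $\vartheta=1-\theta^2$, and define

$$u_t(g)=(2\pi\vartheta)^{-n/2}\int\exp\Big(-\frac{\|p(z)-\theta g\|^2}{2\vartheta}\Big)\,dz .$$

The normalized integrand is the transition density from $g$ to $p(z)$ of the Ornstein–Uhlenbeck semigroup $U_t$. The Chapman–Kolmogorov equation gives $U_{t'}u_t=u_{t+t'}$. The invariance of the Gaussian measure, (16) and (11) give

$$\mathbb E\,u_t=\int\varphi(p(z))\,dz\le W(K/w)\le e .$$

Put $u^*(g)=\sup_{T>0}T^{-1}\int_0^Tu_t(g)\,dt$. Apply (12) to $u_{t_0}$ and let $t_0\to0$. By Fatou's lemma,

$$\mathbb P\big(u^*>2e^{k+1}\big)\le e^{-k}. \tag{17}$$

*Step 2: comparison with the level sets.* Fix $g$, write $L=L_\varepsilon(g)$, and put $\omega(g)=\max_{v,v'\in K}g^T(v-v')$. For $v\in L$ and $p=p(z)$ we have

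$$\psi(p)\ge\psi(g)+v^T(p-g)-\varepsilon,\qquad\psi(g)\ge\psi(p)+v(z)^T(g-p).$$

Adding these gives $(p-g)^T(v(z)-v)\ge-\varepsilon$. By (16),

$$\begin{aligned}\Big\|z-\theta g-\frac vw\Big\|^2&\ge\|p-\theta g\|^2+\frac2w(p-\theta g)^T(v(z)-v)\\&\ge\|p-\theta g\|^2-\frac{2\varepsilon}w-\frac{2(1-\theta)\,\omega(g)}w .\end{aligned}$$

Minimize over $v\in L$, insert the result in the definition of $u_t$, and use $1-\theta\le\vartheta$. This gives

$$u_t(g)\ge\exp\Big(-\frac{\varepsilon}{w\vartheta}-\frac{\omega(g)}w\Big)\,W\Big(\frac{L}{w\sqrt\vartheta}\Big).$$

Take $T=\varepsilon/w\le1$. For $t\in[T/2,T]$ we have $T/2\le\vartheta\le2T$. Hence

$$u^*(g)\ge\tfrac12\,e^{-2-\omega(g)/w}\;W\big(L/\sqrt{2w\varepsilon}\big). \tag{18}$$

*Step 3: the term $\omega$.* The function $\omega$ has mean $2w$ and Lipschitz constant $\operatorname{diam}K$. A segment of length $\ell$ has Gaussian width $\ell/\sqrt{2\pi}$, so $\operatorname{diam}K\le\sqrt{2\pi}\,w$. Gaussian concentration therefore gives

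$$\omega(g)/w\le2+2\sqrt{\pi k}$$

outside an event of probability at most $e^{-k}$.

Neither this event nor the one in (17) depends on $\varepsilon$. Outside their union, (18) yields

$$\log W\big(L/\sqrt{2w\varepsilon}\big)\le\log4+5+2\sqrt{\pi k}+k\le11k .\qquad\square$$

**Theorem 4.5.** *Consider problem (5). Let $k\ge1$ be an integer and $\alpha=(1+500kB)^{-1}$. With probability at least $1-2e^{-k}$, the following holds simultaneously at all points of $\mathcal N$. Fewer than $12k$ eigenvalues of $P^{-1}H$ are smaller than $\alpha$, and they satisfy*

$$\prod_{\lambda_i<\alpha}\frac{\alpha}{\lambda_i}\le e^{22k}.$$

*The number of conjugate gradient iterations in (9) is then at most*

$$12k+\frac12\sqrt{\frac\Lambda\alpha}\Big(\log\frac2\eta+22k+12k\log\frac\Lambda\alpha\Big).$$

**Proof:** Work on the event of Lemma 4.4, and take $\varepsilon$ from Lemma 4.1. The set $L_\varepsilon(g)/\sqrt{2w\varepsilon}$ contains an ellipsoid with semi-axes $a_i=\sqrt{\nu_i/(6B)}$. That ellipsoid contains a box with edges $2a_i/\sqrt{12k}$, $i\le\min\{12k,n-m\}$. The formula for $W$ of a box gives

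$$\prod_{i\le\min\{12k,\,n-m\}}(1+b_i)\le e^{11k},\qquad b_i=\Big(\frac{\nu_i}{36\pi kB}\Big)^{1/2}.$$

If $\lambda_i<\alpha$, then (10) gives $\nu_i>500kB$, and so $b_i>2$. Since $3^{12k}>e^{11k}$, there are fewer than $12k$ such indices. For each of them,

$$\frac\alpha{\lambda_i}\le\frac{1+\nu_i}{1+500kB}\le\frac{\nu_i}{500kB}\le b_i^2 .$$

Multiplying these inequalities proves the product bound. The iteration count follows from (9). □

The factor $n/\beta$ in $B$ pays for uniformity over all barrier parameters and over a wide neighborhood. A short-step method stays close to a prescribed sequence of central points, and for it this factor is absent. We write $t_+=\max\{t,0\}$.

**Theorem 4.6.** *Assume that $D^{1/2}\mathcal F\subset K$ and that the problem with cost $\bar c$ has a strictly feasible point. Fix $\mu>0$. There is a random variable $\Xi$ with $\mathbb E\,\Xi\le5w/\sigma$ such that*

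$$\sum_{i=1}^{n-m}\Big(\frac1{\lambda_i}-1\Big)_+\le\Xi$$

*at every strictly feasible point of (5) with $\|XSe-\mu e\|\le\mu/4$. At any such point, even one chosen depending on $g$, the expected number of conjugate gradient iterations needed for the reduction factor $\eta$ is at most*

$$1+\tfrac12\sqrt{\Lambda(1+5w/\sigma)}\,\log(2/\eta).$$

**Proof:** The barrier function for the cost $\bar c$ has compact level sets, and the perturbation is bounded on $\mathcal F$. Hence the central point $(x^\mu,y^\mu,s^\mu)$ exists for every $g$. Let $\Theta_\mu$, $M_\mu$ and $\nu_i^\mu$ refer to this point, and put $v(g)=D^{1/2}x^\mu\in K$.

The central point satisfies $V^T(c+Qx^\mu-\mu(X^\mu)^{-1}e)=0$. By the implicit function theorem,

$$\nabla v(g)=\sigma D^{1/2}VM_\mu^{-1}V^TD^{1/2}\succeq0 .$$

Each $v_j$ is therefore smooth, bounded and nondecreasing in $g_j$. Integration by parts gives

$$\sigma\,\mathbb E\sum_i\nu^\mu_i=\mathbb E\operatorname{div}v=\mathbb E\,g^Tv(g)\le w. \tag{19}$$

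Now take a strictly feasible point with $x_js_j=\mu(1+\zeta_j)$ and $\|\zeta\|\le1/4$. Put $t_j=x_j/x_j^\mu$ and $d_j=t_j^{1/2}-t_j^{-1/2}$, so that $t_j^{\pm1/2}\le1+|d_j|$. Feasibility gives

$$(x-x^\mu)^T(s-s^\mu)=(x-x^\mu)^TQ(x-x^\mu)\ge0 .$$

The left side equals $\mu\sum_j(t_j-1)(1+\zeta_j-t_j)/t_j$. Thus

$$\|d\|^2\le\sum_j\zeta_jd_jt_j^{-1/2}\le\tfrac14\|d\|(1+\|d\|),$$

and $\|d\|\le1/3$. The diagonal entries of $\Theta\Theta_\mu^{-1}$ are $t_j^2/(1+\zeta_j)\le(4/3)^5<5$. Hence $M\succeq M_\mu/5$ and $\nu_i\le5\nu_i^\mu$.

By (10) and (19), we may take $\Xi=5\sum_i\nu_i^\mu$. The iteration bound follows from (9) with $\alpha=(1+\Xi)^{-1}$ and Jensen's inequality. □

For example, suppose that the constraints include $e^Tx=1$ and that $Q_{jj}\le1$, as in a normalized portfolio problem. Then we may take $w\le\sqrt{2\log n}$. At the points covered by Theorem 4.6, the expected ratio of extreme eigenvalues is at most $\Lambda(1+5\sqrt{2\log n}/\sigma)$. This holds for every $\mu$, whatever the rank of $Q$ and the remaining constraints.

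We next turn to the regularized matrices of [5, Theorem 4.2],

$$H_R=H+\begin{bmatrix}-R_p&0\\0&R_d\end{bmatrix},\qquad P_R=P+\begin{bmatrix}-R_p&0\\0&R_d\end{bmatrix},$$

with diagonal $R_p\succeq0$ and $R_d\succ0$. Stewart [22] proved that $\Theta A^T(A\Theta A^T)^{-1}$ is bounded over all positive diagonal $\Theta$. Hence

$$\chi=\sup_\Theta\|D^{1/2}\Theta A^T(A\Theta A^T)^{-1}\|<\infty .$$

**Corollary 4.7.** *On the event of Theorem 4.3, at every point of $\mathcal N$ and for all $R_p,R_d$ with $\Lambda\chi^2\|R_d\|\le1$, the eigenvalues of $P_R^{-1}H_R$ lie in $[(3+36B/\delta)^{-1},\Lambda]$.*

**Proof:** Put $G=A^TR_d^{-1}A$. Elimination of the second block in $H_R-\lambda P_R$ shows that the eigenvalues are $1$ and those of the pencil $(C+R_p+G,\ E+R_p+G)$. The upper bound follows from $C\preceq\Lambda E$.

Given $h$, put $h_1=\Theta A^T(A\Theta A^T)^{-1}Ah$ and $h_0=h-h_1$. Then $Ah_0=0$ and

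$$h_0^T\Theta^{-1}h_0\le h^T\Theta^{-1}h,\qquad\Lambda\,h_1^TDh_1\le\Lambda\chi^2\|Ah\|^2\le h^TGh .$$

Since $h_0^TQh_0\le2h^TQh+2\Lambda h_1^TDh_1$, we obtain $h_0^TCh_0\le2h^T(C+G)h$. Therefore

$$h^TDh\le2\nu_1h_0^TCh_0+2h_1^TDh_1\le(4\nu_1+2)\,h^T(C+G)h .$$

As $E\preceq C+D$, every eigenvalue satisfies $1/\lambda\le3+4\nu_1$. Now use (15). □

Feasibility of the iterates can also be relaxed. Put $\xi_p=b-Ax$ and $\xi_d=c+Qx-A^Ty-s$.

**Corollary 4.8.** *Fix $r_x,r_y>0$, and let $K=D^{1/2}\{x\ge0:\|x\|_1\le2r_x\}$. Theorems 4.3 and 4.5 remain true when $\mathcal N$ is replaced by the set of all points with $x,s>0$, $\|x\|_1\le r_x$, $\|y\|_\infty\le r_y$ and*

$$\min_jx_js_j\ge\frac\beta n\big(x^Ts+2r_y\|\xi_p\|_1+3r_x\|\xi_d\|_\infty\big).$$

**Proof:** In the definition of $F$, take $\mathcal X=\{x\ge0:\|x\|_1\le2r_x\}$ and add the penalty $r_y\|Ax-b\|_1$ to the objective. Write $\tilde f$ for $f$ plus this penalty. For $x'\in\mathcal X$, convexity gives

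$$\begin{aligned}\tilde f(x')&\ge f(x')-y^T(Ax'-b)\\&\ge f(x)-y^T(Ax-b)+(s+\xi_d)^T(x'-x)\\&\ge\tilde f(x)-2r_y\|\xi_p\|_1-x^Ts-3r_x\|\xi_d\|_\infty .\end{aligned}$$

Thus $\tilde f(x)-\inf_{\mathcal X}\tilde f\le n\tau/\beta$, which replaces (13). The points $x\pm h$ of Lemma 4.1 lie in $\mathcal X$, and the penalty is constant along the null space of $A$. So that lemma still holds, and the remaining proofs are unchanged. □

### 4.2. Spectral analysis for the nonlinear case

For the matrices (7), put $M=Q+A^TYZ^{-1}A$. Let $\Lambda\ge1$ satisfy $Q\preceq\Lambda D$ at the current point. If $M\succ0$, elimination of the second block shows that $P^{-1}H$ has $m$ unit eigenvalues. The other $n$ eigenvalues $\lambda_1\le\dots\le\lambda_n$ are those of the pencil $(M,\ M-Q+D)$. With $\nu_1\ge\dots\ge\nu_n$ now denoting the eigenvalues of $M^{-1}$, it follows that

$$\frac1{1+\|D\|\nu_i}\le\lambda_i\le\Lambda. \tag{20}$$

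The next theorem bounds the $\nu_i$ without the definiteness of $Q$ needed in [5, Theorem 4.6].

**Theorem 4.9.** *Consider problem (6) under the assumptions of Section 2.2.*

*(a) Suppose that $f_0,\dots,f_m$ are convex quadratic functions, and let $\delta\in(0,1)$. With probability at least $1-\delta$, we have $M\succ0$ and*

$$\nu_1\le\frac{9mw}{\beta\sigma\delta}$$

*simultaneously at all points with $y,z>0$, $\nabla f_0(x)-\sigma g+A^Ty=0$ and $\min_iy_iz_i\ge\beta y^Tz/m$.*

*(b) For general $f_i$, fix $\mu>0$. Take $x$ to be a minimizer of the logarithmic barrier function with parameter $\mu$, and $y_i=\mu/z_i$. Then $M\succ0$ almost surely, and $\mathbb E\sum_i\nu_i\le w/\sigma$.*

**Proof:** (a) Let $\tau=\min_iy_iz_i$ and $h^TMh\le\tau$. Put $a_i=|\nabla f_i(x)^Th|/z_i$ and $b_i=h^T\nabla^2f_i\,h/z_i$. Then $y_iz_i(a_i^2+b_i)\le h^TMh$, so $a_i^2+b_i\le1$. Since $a_i\le(1+a_i^2)/2$,

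$$f_i(x\pm h)\le z_i(-1+a_i+b_i/2)\le0 .$$

Thus $x\pm h\in K$, and the boundedness of $K$ forces $M\succ0$.

By weak duality, the objective at $x$ exceeds the optimal value by at most $y^Tz\le m\tau/\beta$. Let $F=f_0/\sigma$ on $K$ and $F=+\infty$ elsewhere. The computation in Lemma 4.1 shows that $L_\varepsilon(g)$, with $\varepsilon=3m\tau/(\beta\sigma)$, contains an ellipsoid with semi-axes $\sqrt{\tau\nu_i}$. The proof of (15) now applies.

(b) Let $F=\sigma^{-1}\big(f_0-\mu\sum_i\log(-f_i)\big)$ where all $f_i<0$, and $F=+\infty$ elsewhere. Let $\psi$ be its convex conjugate, whose subgradients lie in $K$. The barrier minimizers are the solutions of $\nabla F(x)=g$, and $\nabla^2F=M/\sigma$ there.

By Sard's theorem, almost every $g$ is a regular value of $\nabla F$. For such $g$ the minimizer is unique and $M\succ0$. Moreover, $\psi$ is twice continuously differentiable near $g$, with Hessian $\sigma M^{-1}$ at $g$. The distributional Laplacian of $\psi$ is a nonnegative measure, so

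$$\sigma\,\mathbb E\operatorname{tr}M^{-1}\le\int\varphi\,d(\Delta\psi)=\mathbb E\,g^T\nabla\psi(g)\le w .\qquad\square$$

## 5. Examples and sharpness

The examples are built from a block with two variables,

$$x_1=1+z,\qquad x_2=1-z,$$

and the quadratic term $\frac12(x_1+x_2)^2$. On this block $D=I$, and the quadratic term is constant on the feasible set. With $\bar c=0$, the objective is $az$ plus a constant, where $a\sim N(0,2\sigma^2)$.

The central point satisfies $a=-2\mu z/(1-z^2)$. If $|a|\le\mu$, then $|z|\le1/2$. The direction $h=(1,-1)^T$ then has $h^TQh=0$, $h^TDh=2$ and $h^T\Theta^{-1}h\le5\mu$. Hence

$$1/\lambda_1\ge1+2/(5\mu). \tag{21}$$

For $a=0$ this holds for every $\mu$. So no bound independent of $\mu$ is valid for all cost vectors, and an exceptional set is unavoidable.

Now take $r$ independent blocks and $K=D^{1/2}\mathcal F$, so that $w=2r/\sqrt\pi$. Let $\delta\le1/4$ and $\gamma=4\sigma\delta/r\le\sigma$. In each block,

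$$\mathbb P(|a|\le\gamma)\ge\frac{\gamma e^{-1/4}}{\sigma\sqrt\pi}\ge\frac{7\delta}{4r}.$$

Consequently,

$$\mathbb P\big(|a|\le\gamma\text{ in some block}\big)\ge1-e^{-7\delta/4}\ge\delta. \tag{22}$$

With $\delta=1/4$ and $\mu=\sigma/r$, (21) and (22) give

$$\mathbb E\,(1/\lambda_1-1)_+\ge\frac r{10\sigma}\ge\frac{w}{12\sigma}$$

at the central point. Thus the spectral bound of Theorem 4.6 is sharp up to a constant. The extra factor $n/\beta$ in Theorem 4.3 is necessary as well.

**Theorem 5.1.** *Let $0<\beta\le1/2$, $0<\delta\le1/4$ and $\sigma>0$. Let $r\ge1$ and $n\ge32$ be integers with $n\ge2r\big(1+\lceil\log_2(n/(8\beta))\rceil\big)$. There is a problem (5) with $n$ variables, $\Lambda=2$, $K=D^{1/2}\mathcal F$ and $w=2r/\sqrt\pi$ such that, with probability at least $\delta$, some point of $\mathcal N$ satisfies*

$$\frac1{\lambda_1}\ge1+\frac{B}{220\,\delta}.$$

**Proof:** Put $N=n/(8\beta)\ge8$, $q=\lceil\log_2N\rceil$, $\gamma=4\sigma\delta/r$ and $\tau=\gamma/N$.

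*The problem.* Add to each of the $r$ blocks the free parameters $u_1,\dots,u_q$, the nonnegative variables

$$x_i^\pm=2^{i/2}+u_i\pm z,\qquad i=1,\dots,q,$$

and the linear cost $\gamma\sum_i2^{-i}u_i$. Bring the number of variables up to $n$ with variables fixed at the value $1$. Let $Ax=b$ be a full-rank description of the affine space parametrized in this way. The new variables enter linearly, so $K$ and $w$ are unchanged.

Dual feasibility means that $s-\nabla f(x)$ is orthogonal to the null space of $A$. In each block this reads

$$s_i^++s_i^-=\gamma2^{-i},\qquad s_1-s_2+\sum_i(s_i^+-s_i^-)=a. \tag{23}$$

*The iterate.* By (22), with probability at least $\delta$ some block has $|a|\le\gamma$. In every other block take the central point with parameter $\tau$. It exists because $z$ is bounded and the $u_i$ have positive costs. Give the fixed variables the dual slack $\tau$.

In the selected block put $z=0$ and $u=0$. Choose signs $\epsilon_i$ with

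$$\Big|a-\gamma\sum_i\epsilon_i2^{-i}\Big|\le\gamma2^{-q}\le\tau ,$$

and set

$$s_i^{-\epsilon_i}=\tau2^{-i/2},\qquad s_i^{\epsilon_i}=\gamma2^{-i}-\tau2^{-i/2}.$$

The corresponding complementarity products are $\tau$ and $\gamma2^{-i/2}-\tau$. The latter is at least $\tau$, because $2^{i/2}\le\sqrt{2N}\le N/2$. The last equation in (23) prescribes a value of $s_1-s_2$ of modulus at most $\tau+2\tau\sum_i2^{-i/2}\le6\tau$. We satisfy it with $\min\{s_1,s_2\}=\tau$.

All complementarity products are now at least $\tau$, and

$$x^Ts\le n\tau+6\tau+\gamma\sum_i2^{-i/2}\le n\tau+4\gamma\le n\tau/\beta .$$

Hence the point belongs to $\mathcal N$.

*The eigenvalue.* Let $h$ be the null-space direction with $\Delta z=1$ and $\Delta u_i=-\epsilon_i$ in the selected block, and zero elsewhere. It leaves $x_i^{\epsilon_i}$ unchanged and changes $x_i^{-\epsilon_i}$ by $\pm2$. Thus $h^TQh=0$, $h^TDh=2$ and

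$$h^T\Theta^{-1}h=s_1+s_2+4\tau\sum_i2^{-i}\le12\tau .$$

It follows that

$$\frac1{\lambda_1}\ge\frac{h^TEh}{h^TCh}\ge1+\frac1{6\tau}=1+\frac{nr}{192\,\beta\sigma\delta}\ge1+\frac B{220\,\delta}.\qquad\square$$

## 6. Conclusions

The diagonal constraint preconditioner of [5] does not need a definite Hessian in order to have a spectrum bounded independently of the barrier parameter. For bounded, reasonably centered iterates, a random perturbation of the costs suffices. The reciprocal of the smallest eigenvalue is then of order $1+nw/(\beta\sigma\delta)$ on the whole wide neighborhood, with probability at least $1-\delta$. Near a prescribed central point it is of order $1+w/\sigma$ in expectation. Both orders are sharp.

The new lower bounds are probabilistic and concern interior point iterates, not arbitrary scalings $\Theta$. The two-variable example shows that neither restriction can simply be dropped. The iteration counts assume exact arithmetic and are informative when they are smaller than $n-m$. We have not determined the sharp order of a bound that holds for all barrier parameters on the central path alone.
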